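# Learning a Diffusing Spatio-temporal Field Everywhere Using One Sensing Robot on a Rough Periodic Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot that repeats one closed loop measures a field only on a curve. We give conditions under which one infinitely long record of its noisy point readings, taken at Poisson times, almost surely determines the field model in the whole environment. The field solves a stable stochastic advection–diffusion equation with smooth coefficients and zero boundary values. The forcing is white in time. Its spatial covariance is the inverse of an unknown elliptic differential operator with strong unique continuation, as in nonstationary Matérn models. The loop must be *rough*: no arc of its space–time graph lies in a smooth hypersurface. An explicit, arbitrarily small $C^k$ perturbation makes any smooth loop rough. In the plane, for a simple loop and a domain of known topology, the record determines the domain, diffusion tensor, current, decay rate and forcing covariance, up to a change of coordinates and local scale that fixes the loop. For reversible dynamics the same holds in every dimension $d\ge2$, with unknown topology. In both cases no ambiguity remains if the diffusion is isotropic and the current incompressible. Conversely, every smooth simple planar loop fails for some model, and every rough planar loop fails if the forcing covariance is unrestricted. We prove uniqueness, and consistency on compact families, but no rate of convergence.

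*Key words:* Spatio-temporal Fields; Mobile Sensors; Identifiability; Unique Continuation.

## 1 Introduction

We study how much a sensing robot can learn about places that it never visits. Consider a boat that circles one route and records the water temperature. The reason for fitting a model to this record is to predict the temperature away from the route. Such a prediction is justified only if the record determines the model there.

In [Lan and Schwager], the field is $C(q)x_t$ with $x_{t+1}=Ax_t+w_t$, and both $A$ and the covariance of $w_t$ are unknown. Robots follow a periodic trajectory, and subspace identification recovers $A$ up to similarity. The method needs pauses, a static reference sensor, or robots at adjacent waypoints. It also needs a trajectory that is uniformly observable for the unknown system. Predictions off the trajectory come from fitted Gaussian basis functions and carry no guarantee. Without some spatial structure there can be none, because the values of $C(q)$ off the trajectory never enter the data.

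We show that locality of the physics is enough structure. We replace the finite basis by a stochastic advection–diffusion equation, a standard model in spatial statistics [Lindgren et al., 2011, Sigrist et al., 2015], and we let every coefficient be an unknown function. One robot on one rough loop then determines the model everywhere, up to an unavoidable change of variables. This holds for planar fields with arbitrary currents, given a simple loop and the topology of the domain (Theorem 2). It also holds for reversible fields in any dimension $d\ge2$ (Theorem 3). The loop can be arbitrarily short and does not depend on the model. Neither observability nor genericity of the model is assumed.

Work on mobile sensing mostly designs trajectories for a given parametric model [Uciński, 2005, Aretz et al., 2025], or samples bandlimited fields along paths that traverse the region [Unnikrishnan and Vetterli, 2013]. For stochastic heat equations, [Altmeyer and Reiß, 2021] estimate the diffusivity at the measured location.

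Our work is closest to inverse problems. Recovering Green's functions from correlations is the principle of passive imaging [Colin de Verdière, 2006]. In [Helin et al., 2018], waves driven by noise of known statistics and observed on an open set determine a metric. Heat data on an open set also determine a manifold [Helin et al., 2020, Honda and Lu, 2026], by the boundary control method [Belishev and Kurylev, 1992]. For data on a hypersurface, [Krupchyk et al., 2008] require either normal derivatives, or two components and a generic spectral condition. Our setting differs in three ways: the data are values on one curve, only one point is measured at a time, and the forcing covariance is unknown. In the plane we reduce the problem to the theorem of [Imanuvilov et al., 2012], which we use as a black box. In general dimension we adapt the boundary control method, using an algebra of distance functions in the spirit of [Belishev and Demchenko, 2014].

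Section 2 sets up the problem. Section 3 separates the dynamics from the forcing along the trajectory, and Section 4 recovers both everywhere. Section 5 gives counterexamples and Section 6 concludes. All proofs are in the appendix.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\phi(x,t)$, $\Omega$ | The field and its domain |
| $L$, $p_\tau(x,y)$ | The dynamics and the kernel of $e^{-\tau L}$ |
| $Q$, $P$ | The forcing covariance and its local inverse |
| $\Lambda_\tau(x,y)$ | $E[\phi(x,t+\tau)\phi(y,t)]$ |
| $G_\tau(x,y)$ | The kernel of $e^{-\tau L}Q$ |
| $\sigma$, $T$, $\gamma$ | The trajectory, its period and its image |
| $K(t,t')$ | The covariance of the field along $\sigma$ |

## 2 Problem formulation

Throughout, *smooth* means $C^\infty$. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

### 2.1 Spatiotemporal Field Model

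Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. Let

$$L=-\sum_{j,k}a^{jk}(x)\partial_j\partial_k+b(x)\cdot\nabla+c(x),\tag{1}$$

with zero boundary values. The coefficients are real and smooth on $\overline\Omega$, and $a$ is symmetric positive definite. We call $L$ *stable* if its spectrum lies in the open right half-plane. The field is the stationary solution of

$$d\phi=-L\phi\,dt+Q^{1/2}d\mathcal W_t,\tag{2}$$

where $\mathcal W$ is a cylindrical Wiener process on $L^2(\Omega)$. Thus $e^{-L}$ plays the role of the matrix $A$.

**Definition 1 (Model).** *A model is a triple $(\Omega,L,Q)$, where $L$ is stable and $Q$ is a bounded, self-adjoint, nonnegative operator on $L^2(\Omega)$ with the following properties.*

1. *$Q$ has a kernel with $|Q(x,y)|\le C|x-y|^{-\beta}$ for some $0<\beta<2$.*
2. *There is an elliptic differential operator $P$, of any order and with smooth real coefficients, such that $PQf=f$ in $\Omega$ for all $f\in L^2(\Omega)$.*
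3. *A solution of $Pu=0$ on a connected open subset of $\Omega$ vanishes if it is flat at one point.*

Property 1 makes point values of $\phi$ well defined. Property 2 is a spatial Markov property of the forcing.

For example, let $S$ be a positive self-adjoint second-order elliptic Dirichlet operator with smooth real coefficients. Let $\nu>0$ be smooth on $\overline\Omega$, and let $m$ be an integer with $2m>d-2$. Then $Q=\nu S^{-m}\nu$ qualifies. Property 3 follows by applying [Aronszajn, 1957] to the vector $(u,Su,\dots,S^{m-1}u)$. These are nonstationary Matérn covariances in the sense of [Lindgren et al., 2011].

### 2.2 Mobile Sensor Model

The robot follows a known $T$-periodic $C^1$ trajectory $\sigma:\mathbb R\to\mathbb R^d$ with image $\gamma$. We consider only models with $\gamma\subset\Omega$. The robot records the pairs $(t_n,y_n)$, where

$$y_n=\phi(\sigma(t_n),t_n)+v_n.\tag{3}$$

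The times $t_n$ form a unit-rate Poisson process, as in alias-free sampling [Shapiro and Silverman, 1960]. The $v_n$ are independent $N(0,R)$ variables, with $R$ unknown. The times, the sensor noise and the field are independent.

For $t>t'$ put $K(t,t')=\Lambda_{t-t'}(\sigma(t),\sigma(t'))$. Two models are *indistinguishable on $\sigma$* if $K_1(t,t')=K_2(t,t')$ whenever $0<t-t'<2T$. Lemma 3 will show that one record almost surely determines these values.

### 2.3 Equivalent Models

The following ambiguity replaces the similarity transformation of the finite-dimensional theory.

**Definition 2 (Equivalence).** *Let $F:\overline\Omega_1\to\overline\Omega_2$ be a smooth diffeomorphism and $h$ a smooth positive function on $\overline\Omega_2$. Put $Ju=h\cdot(u\circ F^{-1})$. We say that $J$ is trivial on a set if $F=\mathrm{id}$ and $h=1$ there. Two models are equivalent if*

$$L_2=JL_1J^{-1},\qquad Q_2=JQ_1J^*$$

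*for some $J$ that is trivial on $\gamma$.*

Every such $J$ takes a model to a model, with field $J\phi_1$ and the same readings.

**Problem 1.** *Find a periodic trajectory, chosen without knowledge of the model, whose record (3) determines $(\Omega,L,Q)$ up to equivalence.*

## 3 Learning Along the Trajectory

### 3.1 Motion Strategy

In place of uniform observability we use a condition on the trajectory alone.

**Definition 3 (Rough Trajectory).** *The trajectory $\sigma$ is rough if no arc $\{(\sigma(t),t):t\in I\}$, with $I$ an open interval, lies in a smooth hypersurface of $\mathbb R^{d+1}$.*

Suppose $\sigma$ is rough and a smooth function $f(x,t)$ vanishes on such an arc. By the implicit function theorem, $df=0$ on the arc. Applying this to each derivative in turn gives

$$f=0\text{ on an arc}\quad\Longrightarrow\quad f\text{ is flat on that arc}.\tag{4}$$

This applies in particular to functions of $x$ alone. Used in one variable at a time, it also applies to functions that vanish on a product of two arcs. That irregular sets can force flatness is familiar from Whitney extension theory [Glaeser, 1958].

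**Lemma 1.** *Fix an integer $k\ge1$. Let $\alpha_j=j/(d+1)$ and*

$$\zeta_j(t)=\sum_{n\ge0}2^{-(k+\alpha_j)n}\cos\!\Big(\frac{2\pi2^nt}{T}-\frac{k\pi}{2}\Big),\qquad j=1,\dots,d.$$

*For every smooth $T$-periodic $\sigma_0$ and every $\varepsilon\ne0$, the $C^k$ trajectory $\sigma_0+\varepsilon\zeta$ is rough. Moreover, the rough trajectories form a residual subset of the $T$-periodic $C^k$ trajectories.*

The proof is in Appendix A.2.

**Remark 1.** Take $k=2$ and $\varepsilon$ small. The perturbation then preserves any strict bounds on speed, acceleration and length satisfied by $\sigma_0$. It also keeps a regular simple loop simple.

### 3.2 Separating the Dynamics from the Forcing

The covariance mixes $L$ and $Q$. However, the heat kernel can be obtained from it by differentiation.

**Lemma 2.** *The function $\Lambda_\tau(x,y)$ is smooth on $(0,\infty)\times\Omega\times\Omega$ and bounded by $Ce^{-\tau/C}$. It and its spatial derivatives are analytic in $\tau$. Furthermore,*

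$$(\partial_\tau+L_x)\Lambda_\tau=0,\qquad(L_y-\partial_\tau)\Lambda_\tau=G_\tau,\qquad P_yG_\tau=p_\tau.\tag{5}$$

Let $(f_j)$ be a dense sequence in $C([0,T]\times[0,2T])$. From the first $N+2$ laps, form

$$\widehat m_j=\frac1N\sum_{\substack{0\le t_n<NT\\0<t_{n'}-t_n<2T}}f_j(t_n\bmod T,\;t_{n'}-t_n)\,y_ny_{n'}.\tag{6}$$

**Lemma 3.** *Almost surely, for every $j$, as $N\to\infty$,*

$$\widehat m_j\to m_j:=\int_0^T\!\!\int_0^{2T}f_j(t,\tau)K(t+\tau,t)\,d\tau\,dt.$$

*Two models have the same sequence $(m_j)$ exactly when they are indistinguishable on $\sigma$.*

Both lemmas are proved in Appendix A.3.

Roughness supplies the derivatives that appear in (5). The operators in (5) are still unknown, and the next lemma identifies $P$ up to a factor.

**Lemma 4.** *Let $q\ne y$ lie in the domains of two models. If $Q_1-Q_2$ is flat at $(q,y)$, there is $\alpha(y)\ne0$ such that $(P_1f)(y)=\alpha(y)(P_2f)(y)$ for all smooth $f$.*

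**Theorem 1.** *Let two models be indistinguishable on a rough trajectory. Then the coefficients of $L_1-L_2$ and of $P_1-P_2$ are flat on $\gamma$. For every $\tau>0$, both $G^1_\tau-G^2_\tau$ and $p^1_\tau-p^2_\tau$ are flat on $\gamma\times\gamma$.*

The proofs are in Appendix A.4.

## 4 Learning Away from the Trajectory

Once the dynamics are known, the forcing is determined as well.

**Lemma 5.** *If $(\Omega,L,Q_1)$ and $(\Omega,L,Q_2)$ are indistinguishable on a rough trajectory, then $Q_1=Q_2$.*

The proof is in Appendix A.5.

### 4.1 Planar fields with currents

**Theorem 2.** *Let $d=2$, and let $\sigma$ be a rough trajectory that traces a simple closed curve. Consider two models for which some smooth diffeomorphism $\overline\Omega_1\to\overline\Omega_2$ is the identity near $\gamma$. If they are indistinguishable on $\sigma$, then they are equivalent.*

The hypothesis on the domains is topological. It fixes the number of islands on each side of the loop, but not the position or shape of any coastline. The proof is in Appendix A.6.

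### 4.2 Reversible fields in any dimension

Call $L$ *reversible* if $L=-\mu^{-1}\operatorname{div}(\mu a\nabla)+c$ for some smooth positive function $\mu$ on $\overline\Omega$. This places no further restriction on $Q$, so the process $\phi$ itself need not be time-reversible.

**Theorem 3.** *Let $d\ge2$. Two models with reversible dynamics that are indistinguishable on a rough trajectory are equivalent.*

Here nothing is assumed about the topology of the domains, and the loop may cross itself. The proof is in Appendix A.7.

### 4.3 Exact recovery and a learning algorithm

**Corollary 1.** *In Theorem 2 or Theorem 3, suppose also that*

$$L_i=-\operatorname{div}(\kappa_i\nabla)+\mathbf v_i\cdot\nabla+c_i,$$

*with $\kappa_i$ scalar and $\operatorname{div}\mathbf v_i=0$. Then $\Omega$, $\kappa$, $\mathbf v$, $c$ and $Q$ are the same in the two models.*

In this case the record determines the law of the field at all locations and times.

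**Corollary 2.** *Let $\sigma$ be rough. Let a compact metric space $\Theta$ index pairwise inequivalent models, any two of which are of the kind covered by Theorem 2 or Theorem 3. Assume that each $m_j(\theta)$ is continuous. If the true model is $\theta_*\in\Theta$, then any*

$$\widehat\theta_N\in\arg\min_{\theta\in\Theta}\sum_j2^{-j}\min\{1,|\widehat m_j-m_j(\theta)|\}$$

*converges almost surely to $\theta_*$.*

The family $\Theta$ may be infinite-dimensional. Both corollaries are proved in Appendix A.8.

## 5 Counterexamples

Neither roughness nor the locality of the forcing can be dropped.

**Theorem 4.** *Let $d=2$.*

*(a) If $\gamma$ is a smooth embedded circle, there are two inequivalent models with reversible dynamics, on the same domain, whose fields have the same law on $\gamma\times\mathbb R$.*

*(b) For every rough trajectory there are two stationary fields of the form (2), on the same domain and with stable reversible dynamics, that have the same law near $\gamma$ although $L_2\ne JL_1J^{-1}$ for every $J$ trivial on $\gamma$. The covariance $Q_1$ satisfies Definition 1. The covariance $Q_2$ lies between two positive multiples of one that does.*

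Thus the conclusions of Theorems 2 and 3 fail on every smooth simple planar loop, and hold after an arbitrarily small $C^k$ perturbation of it. The proof is in Appendix A.9.

## 6 Conclusions and Future Work

For the local field models considered here, one robot on one rough loop determines the dynamics and the forcing throughout the environment, up to equivalence. It needs no pauses, no reference sensor and no observability assumption.

The proofs use exact positions, arbitrarily fine scales of the trajectory, and unique continuation. They give no finite-sample rate, and we expect severe ill-conditioning far from the loop. Three further questions remain open: general currents in dimension $d\ge3$, general currents in planar domains of unknown topology, and whether a fixed smooth loop suffices for a generic model.

## References

[Altmeyer and Reiß, 2021] Altmeyer, R. and Reiß, M. Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.*, 31:1–38.

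[Aretz et al., 2025] Aretz, N., Lynn, T., Willcox, K., and Leyffer, S. Optimal experimental design of a moving sensor for linear Bayesian inverse problems. arXiv:2509.15961.

[Aronszajn, 1957] Aronszajn, N. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36:235–249.

[Belishev and Demchenko, 2014] Belishev, M. I. and Demchenko, M. N. Elements of noncommutative geometry in inverse problems on manifolds. *J. Geom. Phys.*, 78:29–47.

[Belishev and Kurylev, 1992] Belishev, M. I. and Kurylev, Y. V. To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Comm. PDE*, 17:767–804.

[Colin de Verdière, 2006] Colin de Verdière, Y. Mathematical models for passive imaging I: general background. arXiv:math-ph/0610043.

[Escauriaza et al., 2006] Escauriaza, L., Fernández, F. J., and Vessella, S. Doubling properties of caloric functions. *Appl. Anal.*, 85:205–223.

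[Glaeser, 1958] Glaeser, G. Étude de quelques algèbres tayloriennes. *J. Analyse Math.*, 6:1–124.

[Helin et al., 2018] Helin, T., Lassas, M., Oksanen, L., and Saksala, T. Correlation based passive imaging with a white noise source. *J. Math. Pures Appl.*, 116:132–160.

[Helin et al., 2020] Helin, T., Lassas, M., Ylinen, L., and Zhang, Z. Inverse problems for heat equation and space-time fractional diffusion equation with one measurement. *J. Differential Equations*, 269. arXiv:1903.04348.

[Hochstadt and Lieberman, 1978] Hochstadt, H. and Lieberman, B. An inverse Sturm–Liouville problem with mixed given data. *SIAM J. Appl. Math.*, 34:676–680.

[Honda and Lu, 2026] Honda, S. and Lu, J. Gel'fand's inverse problem under Ricci curvature bounds. arXiv:2602.14527.

[Imanuvilov et al., 2012] Imanuvilov, O. Y., Uhlmann, G., and Yamamoto, M. Partial Cauchy data for general second order elliptic operators in two dimensions. *Publ. RIMS*, 48:971–1055. arXiv:1010.5791.

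[Krupchyk et al., 2008] Krupchyk, K., Kurylev, Y., and Lassas, M. Inverse spectral problems on a closed manifold. *J. Math. Pures Appl.*, 90:42–59.

[Lan and Schwager] Lan, X. and Schwager, M. Learning a linear dynamical system model for spatio-temporal fields using a group of mobile sensing robots. Manuscript.

[Lebeau, 1999] Lebeau, G. Un problème d'unicité forte pour l'équation des ondes. *Comm. PDE*, 24:777–783.

[Lindgren et al., 2011] Lindgren, F., Rue, H., and Lindström, J. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B*, 73:423–498.

[Pöschel and Trubowitz, 1987] Pöschel, J. and Trubowitz, E. *Inverse Spectral Theory*. Academic Press.

[Shapiro and Silverman, 1960] Shapiro, H. S. and Silverman, R. A. Alias-free sampling of random noise. *J. SIAM*, 8:225–248.

[Sigrist et al., 2015] Sigrist, F., Künsch, H. R., and Stahel, W. A. Stochastic partial differential equation based modelling of large space–time data sets. *J. R. Stat. Soc. B*, 77:3–33.

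[Tataru, 1995] Tataru, D. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. PDE*, 20:855–884.

[Uciński, 2005] Uciński, D. *Optimal Measurement Methods for Distributed Parameter System Identification*. CRC Press.

[Unnikrishnan and Vetterli, 2013] Unnikrishnan, J. and Vetterli, M. Sampling and reconstruction of spatial fields using mobile sensors. *IEEE Trans. Signal Process.*, 61(9).

[Vessella, 2017] Vessella, S. Quantitative estimates of strong unique continuation for wave equations. *Math. Ann.*, 367:135–164.

## A Proofs

### A.1 Known results used

**(F1) Heat kernels.** The following facts are classical for operators of the form (1). The kernel $p_\tau(x,y)$ is smooth up to the boundary, positive in the interior, and extends holomorphically to $\operatorname{Re}\tau>0$. For $0<\tau\le1$,

$$p_\tau(x,y)\le C\tau^{-d/2}e^{-|x-y|^2/(C\tau)}.\tag{7}$$

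For $q\in\Omega$, as $\tau\to0$,

$$\tau^{d/2}p_\tau(q+\sqrt\tau\,u,\,q+\sqrt\tau\,u')\to(2\pi)^{-d}\int e^{i(u-u')\cdot\xi-\xi\cdot a(q)\xi}\,d\xi\tag{8}$$

in $C^\infty_{\rm loc}$ in $(u,u')$. In particular, if $f\in L^1$, then $e^{-\tau L}f\to f$ at interior points of continuity of $f$. If $L$ is stable, then $p_{\tau+s}$ and its derivatives decay exponentially as $s\to\infty$, locally uniformly in $\operatorname{Re}\tau>0$.

**(F2) Parabolic continuation** [Escauriaza et al., 2006]. Let $u$ be a smooth solution of $(\partial_\tau+L)u=0$ on $\Omega\times(0,\infty)$. If $u(\cdot,\tau_0)$ is flat at one point, then $u(\cdot,\tau_0)=0$.

**(F3) Wave continuation.** Let $H=-\Delta_g+V$ have smooth real coefficients. Let $u$ be a smooth solution of $\partial_t^2u+Hu=0$ on $B(q,s)\times(-s,s)$, where the geodesic ball $B(q,s)$ is relatively compact in the interior. Suppose $u(\cdot,t)$ is flat at $q$ for all $|t|<s$. Then $u=0$ near $\{q\}\times(-s,s)$ [Lebeau, 1999, Vessella, 2017]. Hence $u=0$ on $\{d(q,x)+|t|<s\}$ [Tataru, 1995]. For the first assertion, the equation can be put in divergence form by dividing $u$ by a positive local solution of $H\psi=0$.

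**(F4) Planar partial data** [Imanuvilov et al., 2012, Theorem 1.1]. Let $D$ be a smooth bounded planar domain, possibly multiply connected, and let $\Sigma\subset\partial D$ be open and nonempty. Let $A_1,A_2$ have the form (1), with principal parts that agree to first order on $\Sigma$. Suppose that the $H^1$ solutions of $A_iu=0$ vanishing on $\partial D\setminus\Sigma$ have the same set of Cauchy data on $\Sigma$ for $i=1,2$. Then

$$A_2=\omega\,e^{-\eta}(F_*A_1)e^{\eta}.$$

Here $F$ is a diffeomorphism of $\overline D$ with $F=\mathrm{id}$ on $\Sigma$, the function $\omega$ is positive, and $\eta$ is a complex function vanishing on $\Sigma$. All three are at least $C^6$.

### A.2 Proof of Lemma 1

Let $\sigma\in C^k$ fail to be rough. Then $f(\sigma(t),t)=0$ on some interval, for a smooth $f$ with $df\ne0$. Put $e(t)=\nabla_xf(\sigma(t),t)$. This vector is $C^1$, and it is nonzero because $f_t=-e\cdot\sigma'$.

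Differentiating $k$ times expresses $e\cdot\sigma^{(k)}$ as a smooth function of $t,\sigma,\dots,\sigma^{(k-1)}$. So $e\cdot\sigma^{(k)}$ is $C^1$. Choose a dyadic multiple $t_0$ of $T$ in the interval. For the unit vector $e_0=e(t_0)/|e(t_0)|$ and some integer $M$, we obtain

$$|e_0\cdot(\sigma^{(k)}(t)-\sigma^{(k)}(t_0))|\le M|t-t_0|\quad\text{for all }t.\tag{9}$$

At any dyadic multiple $t_0$ of $T$ there is $n_0$ such that

$$\zeta_j^{(k)}(t_0+s)-\zeta_j^{(k)}(t_0)=O(s)-\Big(\frac{2\pi}T\Big)^k\sum_{n\ge n_0}2^{-\alpha_jn}\Big(1-\cos\frac{2\pi2^ns}T\Big).$$

For small $s$ the sum is comparable to $|s|^{\alpha_j}$. The upper bound follows by splitting the sum at $2^n|s|=T$. The lower bound comes from the term with $2^n|s|/T\in[\frac14,\frac12)$. The exponents $\alpha_j$ are distinct and less than one, so (9) fails for $\sigma_0+\varepsilon\zeta$ and every $e_0$.

For fixed $t_0$ and $M$, the set of trajectories satisfying (9) for some unit $e_0$ is closed in $C^k$. It misses the dense set of trajectories $\sigma_0+\varepsilon\zeta$, so it is nowhere dense. Countably many such sets cover all trajectories that are not rough. ∎

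### A.3 Proofs of Lemmas 2 and 3

*Lemma 2.* Point values of the field are given by

$$\phi(x,t)=\int_{-\infty}^t\langle Q^{1/2}p_{t-s}(x,\cdot),d\mathcal W_s\rangle.$$

By (7) and Definition 1, $\langle Qp_s(x,\cdot),p_s(x,\cdot)\rangle\le Cs^{-\beta/2}e^{-s/C}$. So the integral exists, and the Cauchy–Schwarz inequality gives the bound on $\Lambda_\tau$. Since $G_\tau(x,\cdot)=Qp_\tau(x,\cdot)$, the Itô isometry gives

$$\Lambda_\tau(x,\cdot)=\int_0^\infty e^{-sL}G_{\tau+s}(x,\cdot)\,ds.\tag{10}$$

Let $X$ be the Fréchet space $L^2(\Omega)\cap C^\infty(\Omega)$. Interior elliptic regularity for $P$ shows that $Q$ is continuous on $X$. Interior parabolic regularity shows that $e^{-sL}$, $s\ge0$, is equicontinuous and strongly continuous on $X$. By (F1), the integral (10) therefore converges in $X$, smoothly in $x$ and holomorphically in $\tau$.

The first identity in (5) is inherited from $p_\tau$. The third follows from $PQ=I$. For the second, the $s$-derivative of the integrand in (10) equals $\partial_\tau-L_y$ applied to that integrand. Now integrate over $s$. ∎

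*Lemma 3.* Group the terms of (6) by the lap that contains $t_n$. The groups form a stationary sequence with finite variance. Their mean is $m_j$, by the second-moment formula for a Poisson process.

Groups more than three laps apart use independent sampling times and sensor noises. The Gaussian fourth-moment formula and the bound on $\Lambda_\tau$ show that their covariances decay exponentially. The strong law for stationary sequences with summable covariances gives the convergence. The last assertion holds because $K$ is bounded and continuous for $t>t'$. ∎

### A.4 Proofs of Lemma 4 and Theorem 1

We first record some consequences of Definition 1. Transposing $PQ=I$ gives $QP^tf=f$ for $f\in C_c^\infty(\Omega)$. Applying $P$ gives $P^t=P$. Thus

$$P_xQ(x,y)=P_yQ(x,y)=\delta(x-y).$$

The operator $P_x+P_y$ is elliptic, so the kernel is smooth off the diagonal. By duality, $Q$ acts on compactly supported distributions, and $PQ=I$ there. The order of $P$ is positive because the kernel of $Q$ is a function.

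*Lemma 4.* The conclusion is symmetric, so assume $\operatorname{ord}P_2\ge\operatorname{ord}P_1$. Put $u=Q_2(P_1\delta_y)$, so that $P_2u=P_1\delta_y$.

For $x\ne y$ we have $u(x)=P_{1,y}Q_2(x,y)$. At $q$ this has the same Taylor series as $P_{1,y}Q_1(x,y)=0$. The set $\Omega_2\setminus\{y\}$ is connected, so property 3 shows that $u$ is supported at $y$.

If $u$ has order $\ell$, then $P_2u$ has order exactly $\ell+\operatorname{ord}P_2$. Hence $\ell=0$ and $u=\alpha\delta_y$ with $\alpha\ne0$. So $P_1\delta_y=\alpha P_2\delta_y$, which is the claim. ∎

*Theorem 1.* **Step 1: the covariance.** The function $(\Lambda^1-\Lambda^2)_{t-t'}(x,y)$ vanishes when $x=\sigma(t)$, $y=\sigma(t')$ and $0<t-t'<2T$. By (4) it is flat at these points in all four variables.

Every pair $(x,y)\in\gamma\times\gamma$ arises in this way. Each spatial derivative at such a pair is analytic in $\tau$ and flat at one value of $\tau$, so it vanishes for all $\tau>0$. Thus $\Lambda^1_\tau-\Lambda^2_\tau$ is flat on $\gamma\times\gamma$ for every $\tau>0$.

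**Step 2: the operator $L$.** Fix $q\in\gamma$, and let $D$ be $L_1-L_2$ with its coefficients frozen at $q$. By Step 1 and the first identity in (5), the function $y\mapsto D_x\Lambda^1_\tau(q,y)$ is flat at $q$ for every $\tau$. Apply $D_yP_{1,y}(L_{1,y}-\partial_\tau)$ to obtain

$$D_xD_yp^1_\tau(q,q)=0.$$

Suppose $D\ne0$, and let $D_0(\xi)$ be its leading homogeneous polynomial, of degree $\ell$. By (8),

$$\tau^{d/2+\ell}D_xD_yp^1_\tau(q,q)\to(2\pi)^{-d}\int D_0(\xi)^2e^{-\xi\cdot a_1(q)\xi}\,d\xi>0.$$

This is a contradiction. So the coefficients of $L_1-L_2$ vanish on $\gamma$, and by (4) they are flat there. The second identity in (5) now shows that $G^1_\tau-G^2_\tau$ is flat on $\gamma\times\gamma$.

**Step 3: the forcing and the heat kernel.** For $x\ne y$,

$$G_\tau(x,y)=\big(e^{-\tau L}Q(\cdot,y)\big)(x)\to Q(x,y)\quad\text{as }\tau\to0.$$

So $Q_1-Q_2$ vanishes on $\gamma\times\gamma$ off the diagonal, and by (4) it is flat there.

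Lemma 4 now applies at every $y\in\gamma$. Together with the third identity in (5), it gives $p^1_\tau(x,y)=\alpha(y)p^2_\tau(x,y)$ on $\gamma\times\gamma$. Take $x=y$ and let $\tau\to0$. Since $a_1(y)=a_2(y)$, (8) gives $\alpha(y)=1$.

Hence $P_1=P_2$ on $\gamma$ and $p^1_\tau=p^2_\tau$ on $\gamma\times\gamma$. Flatness follows from (4). ∎

### A.5 Proof of Lemma 5

Fix $q\in\gamma$. The function $G^1_\tau(\cdot,q)-G^2_\tau(\cdot,q)$ solves $(\partial_\tau+L)u=0$. By Theorem 1 it is flat on $\gamma$, so by (F2) it vanishes. Letting $\tau\to0$ and using symmetry gives

$$Q_1(q,y)=Q_2(q,y)\qquad(q\in\gamma,\ y\in\Omega\setminus\{q\}).\tag{11}$$

By (4), the difference is flat at these pairs. Lemma 4 gives $P_1=\alpha P_2$ throughout $\Omega$. The function $\alpha$ is smooth, being a ratio of principal symbols.

Both operators are formally self-adjoint, so $\alpha P_2=P_2\alpha$. Let $\pi(x,\xi)$ be the principal symbol of $P_2$. The leading symbol of the commutator gives $\nabla\alpha\cdot\nabla_\xi\pi(x,\xi)=0$ for all $\xi$. Take $\xi=\nabla\alpha$. Euler's identity and ellipticity give $\nabla\alpha=0$. By Theorem 1, $\alpha=1$ on $\gamma$, so $P_1=P_2$.

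For $f\in C_c^\infty(\Omega)$, the function $u=(Q_1-Q_2)f$ therefore solves $P_1u=0$. It vanishes on $\gamma$ by (11), so it is flat there. Property 3 gives $u=0$. ∎

### A.6 Proof of Theorem 2

Transport one model by the given diffeomorphism, so that $\Omega_1=\Omega_2=\Omega$. It suffices to find $J$, trivial on $\gamma$, with $L_2=JL_1J^{-1}$. Lemma 5, applied to $JQ_1J^*$ and $Q_2$, then completes the proof.

**Step 1: data on an open set.** *Let $L,L'$ be operators of the form (1), not necessarily stable. Suppose they agree on a nonempty connected open set $O\subset\Omega$, and their heat kernels agree on $O\times O$. Then $L'=JLJ^{-1}$ for some $J$ that is trivial on $O$.*

Take a disc $B$ with $\overline B\subset O$, and put $D=\Omega\setminus\overline B$. Let $z$ be large enough that $L+z$ and $L'+z$ are coercive. By the Laplace transform, their Green's functions agree on $O\times O$.

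Let $u$ solve $(L+z)u=0$ in $D$, with $u=0$ on $\partial\Omega$ and smooth values on $\partial B$. Extend $u$ smoothly into $B$. Then $f=(L+z)u$ is supported in $\overline B$, so $(L'+z)^{-1}f=u$ on $O$. Thus the two Dirichlet-to-Neumann maps on $\partial B$ agree on smooth data, and by continuity on $H^{1/2}(\partial B)$. Now (F4) gives

$$L'+z=\omega_z\,e^{-\eta_z}\big((F_z)_*L+z\big)e^{\eta_z}\quad\text{in }D.\tag{12}$$

Let $g=a^{-1}$ and $g'=(a')^{-1}$. Each $F_z$ is conformal from $g$ to $g'$ and fixes $\partial B$ pointwise. Two such maps differ by a holomorphic automorphism that is the identity on a boundary arc, and hence everywhere. So $F_z=F$ does not depend on $z$.

The second-order terms of (12) then show that $\omega_z=\omega$ does not depend on $z$. The first-order terms show that $d\eta_z$ is real and independent of $z$. Since $\eta_z=0$ on $\partial B$, the same holds for $\eta_z=\eta$. Subtracting (12) at two values of $z$ gives $\omega=1$.

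Thus $F$ is an isometry and is smooth up to the boundary. The first-order terms then show that $\eta$ is smooth. On $\partial B$ we have $F=\mathrm{id}$ and $dF=I$. Since $g=g'$ on the connected set $O\setminus B$, rigidity of isometries gives $F=\mathrm{id}$ there. The first-order terms give $\eta=0$ there as well. Extend $F$ and $h=e^{-\eta}$ trivially into $B$. This proves Step 1.

**Step 2: from the curve to open sets.** The loop divides $\Omega$ into two connected open sets $O_{\rm in}$ and $O_{\rm out}$, and $\gamma$ lies in the closure of each. Define

$$L_3=L_2\ \text{ on }O_{\rm in},\qquad L_3=L_1\ \text{ elsewhere}.$$

A smooth function that is flat on $\gamma$ remains smooth when multiplied by the indicator of $O_{\rm in}$. By Theorem 1, $L_3$ therefore has smooth coefficients.

Fix $q\in\gamma$. Let $u_\tau=p^2_\tau(\cdot,q)$ on $O_{\rm in}$ and $u_\tau=p^1_\tau(\cdot,q)$ elsewhere. For the same reason, $u$ is a smooth solution of $(\partial_\tau+L_3)u=0$ with zero boundary values.

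The three operators have the same principal part at $q$. By (7) and (8), the three kernels $p^i_s(\cdot,q)$ are asymptotic in $L^1$ to one Gaussian as $s\to0$. So $\|u_s-p^3_s(\cdot,q)\|_{L^1}\to0$. The semigroup is bounded on $L^1$ for bounded times, and therefore $u_\tau=p^3_\tau(\cdot,q)$. In particular,

$$p^3_\tau(x,q)=p^1_\tau(x,q)\qquad(x\in O_{\rm out},\ q\in\gamma).\tag{13}$$

For $f\in C_c^\infty(O_{\rm out})$, put

$$w(\tau,y)=\int f(x)\,(p^3_\tau-p^1_\tau)(x,y)\,dx.$$

This function solves $(\partial_\tau+L_1^*)w=0$ in $O_{\rm out}$ and is continuous up to the parabolic boundary. It vanishes at $\tau=0$ and on $\partial\Omega$, and by (13) it vanishes on $\gamma$. The maximum principle, which needs no boundary regularity, gives $w=0$.

Hence $p^3=p^1$ on $O_{\rm out}\times O_{\rm out}$. The same argument gives $p^3=p^2$ on $O_{\rm in}\times O_{\rm in}$.

**Step 3.** Apply Step 1 twice. We get $L_3=J_1L_1J_1^{-1}$ with $J_1$ trivial on $O_{\rm out}$, and $L_2=J_2L_3J_2^{-1}$ with $J_2$ trivial on $O_{\rm in}$. By continuity, $J=J_2J_1$ is trivial on $\gamma$. ∎

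### A.7 Proof of Theorem 3

As in A.6, it suffices to find $J$, trivial on $\gamma$, with $L_2=JL_1J^{-1}$.

**Step 1: symmetric kernels.** Put $g_i=a_i^{-1}$ and $\rho_i=(\sqrt{\det g_i}/\mu_i)^{1/2}$. Then $H_i=\rho_i^{-1}L_i\rho_i$ has the form $-\Delta_{g_i}+V_i$. It is positive and self-adjoint on $\mathcal H_i=L^2(\Omega_i,\mathrm{vol}_{g_i})$. Its symmetric heat kernel $\tilde p^i$ satisfies

$$p^i_\tau(x,y)=\rho_i(x)\,\tilde p^i_\tau(x,y)\,\rho_i(y)^{-1}\sqrt{\det g_i(y)}.$$

Apply Theorem 1 to the product $p^i_\tau(x,y)p^i_\tau(y,x)$. This gives $\tilde p^1=\tilde p^2$ on $\gamma\times\gamma$. It follows that $\rho_1/\rho_2$ is constant on $\gamma$. Rescale $\mu_2$ so that the constant is one.

It remains to find an isometry $F$ that fixes $\gamma$ pointwise and carries $H_1$ to $H_2$. Then $Ju=\rho_2\cdot(u/\rho_1)\circ F^{-1}$ is the required map.

**Step 2: a unitary map.** The functions $\tilde p^i_\tau(\cdot,q)$, with $\tau>0$ and $q\in\gamma$, span a dense subspace of $\mathcal H_i$. Indeed, if $f$ is orthogonal to all of them, then $e^{-\tau H_i}f$ vanishes on $\gamma$. By (4) and (F2), $f=0$.

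The inner products of these functions are $\tilde p^i_{\tau+\tau'}(q,q')$, which do not depend on $i$. So $U\tilde p^1_\tau(\cdot,q)=\tilde p^2_\tau(\cdot,q)$ defines a unitary map with $UH_1=H_2U$.

Let $\mathcal D_i=\bigcap_n\operatorname{Dom}H_i^n$. This space consists of smooth functions and contains $C_c^\infty(\Omega_i)$. Also $U\mathcal D_1=\mathcal D_2$. For interior points $x$ and $y$, write $y=F(x)$ if

$$(Uf)(y)=f(x)\quad\text{for all }f\in\mathcal D_1.\tag{14}$$

The spaces $\mathcal D_i$ separate points, so $F$ is a well-defined injective partial map. For $q\in\gamma$ we have $(e^{-\tau H_2}Uf)(q)=(e^{-\tau H_1}f)(q)$. Letting $\tau\to0$ gives $F=\mathrm{id}$ on $\gamma$.

Let $\psi_i$ be the positive normalized first eigenfunction of $H_i$. The first eigenvalue is simple, so $U\psi_1=\pm\psi_2$. Evaluating on $\gamma$ gives $U\psi_1=\psi_2$.

**Step 3: local extension.** Call a set *thick* if every smooth function that vanishes on it near one of its points is flat at that point. Open sets are thick. By (4), so is $\sigma(I)$ for every open interval $I$.

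Suppose that $F$ restricts to a homeomorphism between thick sets $E$ and $F(E)$. Let $q_0\in E$. Choose $r$ so that the balls of radius $4r$ about $q_0$ and $F(q_0)$ are strongly convex and relatively compact in the interior. Let $B_1,B_2$ be the concentric balls of radius $r$. Replacing $E$ by a relative neighborhood of $q_0$, assume $E\subset B_1$ and $F(E)\subset B_2$.

*We claim that $F$ is defined on $B_1$ and maps it isometrically onto $B_2$.*

Let $q\in E$ and $s\le2r$, and let $f\in\mathcal H_1$ vanish on $B(q,s)$. Convolve $\cos(t\sqrt{H_1})f$ in time with a mollifier supported in $(-\varepsilon,\varepsilon)$. The result is a smooth wave $u(t)\in\mathcal D_1$.

By finite propagation speed, $u(t)$ vanishes near $q$ for $|t|<s-\varepsilon$. By (14) and thickness, the wave $Uu(t)$ is flat at $F(q)$ for these times. By (F3), $Uu(0)$ vanishes on $B(F(q),s-\varepsilon)$. Let $\varepsilon\to0$, and repeat the argument with $U^{-1}$. This gives an identity of multiplication operators:

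$$U\,1_{B(q,s)}\,U^{-1}=1_{B(F(q),s)}\qquad(q\in E,\ s\le2r).\tag{15}$$

Consider the algebra spanned by the functions

$$\chi(d_1(q_0,\cdot))\prod_{j=1}^nd_1(q_j,\cdot),\qquad\chi\in C_c([0,r)),\quad q_j\in E,\quad n\ge0.$$

By (15), conjugation by $U$ carries it onto the corresponding algebra on $B_2$.

The algebra separates the points of $B_1$. To see this, suppose that $d_1(\cdot,x)^2-d_1(\cdot,x')^2$ vanishes on $E$. By thickness, its gradient at $q_0$ is zero. That gradient is $2(\exp_{q_0}^{-1}x'-\exp_{q_0}^{-1}x)$, so $x=x'$. The same argument applies on $B_2$.

By the Stone–Weierstrass theorem, conjugation by $U$ is thus an isomorphism $C_0(B_1)\to C_0(B_2)$. So there is a homeomorphism $\Phi:B_1\to B_2$ with $U\chi U^{-1}=\chi\circ\Phi^{-1}$ for all $\chi\in C_0(B_1)$.

For $f\in\mathcal D_1$ and $\chi\in C_c(B_1)$, apply $U$ to both sides of $\chi f=(\chi f/\psi_1)\psi_1$. We obtain

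$$Uf=\psi_2\cdot(f/\psi_1)\circ\Phi^{-1}\quad\text{on }B_2.$$

Since $Uf$ is smooth for all $f\in C_c^\infty(B_1)$, the map $\Phi^{-1}$ is smooth. By symmetry, so is $\Phi$. Comparing principal symbols in $UH_1=H_2U$ shows that $\Phi$ is an isometry. Unitarity then gives $\psi_2\circ\Phi=\psi_1$. So (14) holds with $y=\Phi(x)$, which proves the claim.

**Step 4: global extension.** Let $W\subset\Omega_1$ be the open set of points near which $F$ is defined and is a local isometry. Step 3, applied to an arc of $\gamma$, shows that $W$ is nonempty.

Suppose $x_n\in W$ and $x_n\to x\in\Omega_1$. The values $\psi_2(F(x_n))=\psi_1(x_n)$ are bounded away from zero. Since $\psi_2$ vanishes on the boundary, the points $F(x_n)$ stay in a compact subset of $\Omega_2$. So Step 3 applies to a small open ball $E$ about each $x_n$, with one radius $r$ for all $n$. Hence $x\in W$.

By connectedness $W=\Omega_1$, and by symmetry $F$ is onto $\Omega_2$. This isometry preserves the distance to the boundary, so it extends smoothly to the boundary in boundary normal coordinates. By (14), it carries $H_1$ to $H_2$. ∎

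### A.8 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $(F,h)$ be the equivalence. By (4), $F-\mathrm{id}$ and $\log h$ are flat on $\gamma$. Both diffusions are isotropic, so $F$ is a Euclidean conformal map and is therefore real analytic. Hence $F=\mathrm{id}$ and $\Omega_1=\Omega_2$.

The identity $L_2=hL_1h^{-1}$ now gives $\kappa_1=\kappa_2$ and $\mathbf v_2=\mathbf v_1+2\kappa_1\nabla\log h$. Taking the divergence gives $\operatorname{div}(\kappa_1\nabla\log h)=0$. Strong unique continuation [Aronszajn, 1957] yields $h=1$. ∎

*Corollary 2.* Give the space of sequences the metric that appears in the estimator. The map $\theta\mapsto m(\theta)$ is continuous. It is injective by Lemma 3 and Theorems 2 and 3. Since $\Theta$ is compact, its inverse is continuous.

By minimality, the distance from $m(\widehat\theta_N)$ to $m(\theta_*)$ is at most twice the distance from $\widehat m$ to $m(\theta_*)$. The latter tends to zero almost surely by Lemma 3. ∎

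### A.9 Proof of Theorem 4

We work on the cylinder $[-1,1]\times S^1$, with coordinates $(s,\vartheta)$ and operators

$$L_V=-\partial_s^2-\partial_\vartheta^2+V(s).$$

We then transport the cylinder to a planar annulus. If $L_V$ is positive, its Green's function is a covariance kernel that satisfies Definition 1. For this forcing, $\Lambda_\tau$ is the kernel of $\frac12L_V^{-2}e^{-\tau L_V}$ with respect to $ds\,d\vartheta$.

Suppose that $L_{V'}=JL_VJ^{-1}$. The second-order terms show that $F$ is an isometry of the cylinder. The first-order terms show that $h$ is constant. Hence

$$V'\circ F=V.\tag{16}$$

*Part (a).* Identify a tubular neighborhood of $\gamma$ with the cylinder, so that $\gamma=\{s=0\}$. We use a classical isospectral deformation [Pöschel and Trubowitz, 1987]. Put

$$\psi(s)=\sin\pi s,\qquad w(s)=1+\int_0^s\psi^2,\qquad V=-2(\log w)''.$$

Then $w\ge\frac12$ and $V(\frac12)\ne0$.

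Let $z\le0$ and $-u''=zu$. Define

$$I=\frac{\psi'u-\psi u'}{z-\pi^2},\qquad\eta=\frac\psi w,\qquad\tilde u=u-\eta I.$$

Direct differentiation gives $I'=\psi u$ and $-\eta''+V\eta=\pi^2\eta$. It follows that

$$-\tilde u''+V\tilde u-z\tilde u=\big(2(\eta\psi)'+V\big)u=0.$$

Also $\tilde u=u$ at $s=0$ and $s=\pm1$, and

$$\tilde u'(0)=u'(0)-\frac{\pi^2}{z-\pi^2}\,u(0).$$

Thus $u\mapsto\tilde u$ preserves the Dirichlet conditions, the value at $0$, and Wronskians.

Let $u_\pm$ be nonzero solutions that vanish at $\pm1$. Their Wronskian is nonzero, so $-\partial_s^2+V$ has no eigenvalue $z\le0$. Hence $L_V$ is positive. Up to a fixed sign, the Green's function at $(0,0)$ is $u_-(0)u_+(0)$ divided by the Wronskian. So it is the same for the potentials $0$ and $V$.

By uniqueness of Laplace transforms, the one-dimensional heat kernels agree at $(0,0)$. By separation of variables, the heat kernels of $L_0$ and $L_V$ agree on $\gamma\times\gamma$. The covariances $\Lambda_\tau$ are time integrals of these kernels, so they agree there too. By (16), the two models are not equivalent.

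*Part (b).* We use the reflection example associated with the half-inverse problem of [Hochstadt and Lieberman, 1978]. Choose the annulus and its coordinates so that $\gamma$ lies in the strip $s<-\frac12$. Take $V\ge0$ in $C_c^\infty(-\frac12,\frac12)$ that is not even, and put $\check V(s)=V(-s)$.

The two one-dimensional operators have the same Dirichlet eigenvalues $\lambda_n$. Their normalized eigenfunctions are $e_n(s)$ and $\check e_n(s)=e_n(-s)$. For $s<-\frac12$, both are nonzero multiples of $\sin(\sqrt{\lambda_n}(s+1))$. So $e_n=c_n\check e_n$ there. The usual Sturm–Liouville asymptotics give

$$|c_n|=|e_n'(-1)/e_n'(1)|\to1.$$

Therefore $U(e_n\otimes f)=c_n\check e_n\otimes f$ defines a bounded invertible operator. It satisfies $UL_V=L_{\check V}U$, and $Uu=u$ on the strip.

Let $\phi_1$ have dynamics $L_V$ and forcing covariance $Q_1=L_V^{-1}$. Then $\phi_2=U\phi_1$ equals $\phi_1$ on the strip. It has dynamics $L_{\check V}$ and forcing covariance $Q_2=UL_V^{-1}U^*$. This covariance is diagonal in the eigenbasis of $L_{\check V}$, and

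$$(\inf_nc_n^2)\,L_{\check V}^{-1}\le Q_2\le(\sup_nc_n^2)\,L_{\check V}^{-1}.$$

Finally, an isometry that fixes a rough loop pointwise has differential $I$ there, by (4). It is therefore the identity. So (16) would force $V=\check V$, which is false. ∎
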